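# Model-Based Methods with Arbitrary Stepsizes: Stability, Necessity, and Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the losses on which the approximate proximal point (aProx) methods of Asi and Duchi have bounded iterates with no condition on the stepsizes. Call a convex loss *anchored* if it attains its minimum on every affine subspace, at a point that stays bounded under bounded translations of that subspace. On any finite sum of anchored losses, the proximal, truncated, and truncated bundle methods satisfy $\|x_k\|\le\|x_1\|+C$ for every stepsize sequence and every order of the samples. This requires no smoothness, growth, coercivity, or shared minimizer. Conversely, every other lower-bounded convex loss admits a finite dataset and deterministic stepsizes tending to zero for which the stochastic proximal point iterates are unbounded with probability 1. As a consequence, we identify exactly the convex sets to which Meshulam's boundedness theorem extends for relaxed projections. For linear regression in $n$ dimensions with condition number $\chi$, the worst-case constant has order $\chi^{n-1}$, although all weighted least-squares solutions lie at distance $O(\chi)$.

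## 1 Introduction

We study the stability of model-based methods for the problem

$$\text{minimize}\quad F(x)=\mathbb E[f(x;S)],\qquad x\in\mathbb R^n,$$

where each $f(\cdot;s):\mathbb R^n\to\mathbb R$ is convex. The aProx methods of Asi and Duchi [2] replace the sampled loss by a model $f_{x_k}(\cdot;S_k)$ and iterate

$$x_{k+1}=\operatorname*{argmin}_x\Big\{f_{x_k}(x;S_k)+\frac1{2\alpha_k}\|x-x_k\|^2\Big\}.\tag{1}$$

We use three of their conditions on the model.

- **(C.i)** The function $f_x(\cdot;s)$ is finite and convex.
- **(C.ii)** We have $f_x(\cdot;s)\le f(\cdot;s)$, with equality at $x$.
- **(C.iii)** We have $f_x(\cdot;s)\ge\inf f(\cdot;s)$.

For the exact model $f_x=f$, their stability theorem gives

$$\mathbb E\|x_{k+1}-x^\star\|^2\le\|x_1-x^\star\|^2+\sigma^2\sum_{j\le k}\alpha_j^2,\tag{2}$$

where $\sigma^2$ bounds the second moment of the subgradients at an optimum $x^\star$. Their definition of stability accordingly considers only square-summable stepsizes. Much of the appeal of these methods, however, is that they tolerate badly chosen stepsizes. The bound (2) deteriorates as the stepsizes grow, and it does not apply when $\alpha_k$ depends on $S_k$.

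The exception in [2] is the class of *easy* problems, whose samples share a minimizer. There, no step moves away from the solution, whatever the stepsize. We ask how much of this survives when the samples disagree: *for which losses are the iterates bounded for every stepsize sequence?*

Each step still approaches the minimizers of its own sample. But these sets of minimizers are typically unbounded and have no common point, and alternating among them can push the iterates outward. The following property decides whether this can continue forever.

**Definition 1.** A finite convex function $\varphi$ on a Euclidean space is *anchored* if for every linear subspace $L$ and $r<\infty$ there is $R<\infty$ such that, whenever $\|y\|\le r$, the function $\varphi$ attains its infimum over $y+L$ at a point of norm at most $R$.

Our positive results use one assumption.

**Assumption A.** There are anchored functions $\varphi_1,\dots,\varphi_m$ on $\mathbb R^n\times\mathbb R^p$ and $r<\infty$ such that every sample loss has the form $f(\cdot;s)=\varphi_i(\cdot,b)$ with $\|b\|\le r$.

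The case $p=0$ is a finite sum of anchored losses. The general case also allows finitely many designs with freshly drawn bounded responses. We make three contributions.

1. In Section 3, we show that under Assumption A the proximal, truncated, and truncated bundle methods satisfy $\|x_k\|\le\|x_1\|+C$, even if an adversary chooses the samples and stepsizes. Convergence guarantees that normally need a compact domain and Lipschitz losses then hold without either.
2. In Section 4, we prove the converse. A lower-bounded convex loss gives this stability on all finite datasets if and only if it is anchored.
3. In Section 5, we find the exact worst-case dependence of the bound on conditioning for linear systems.

### 1.1 Related work

Most stability results for the iteration (1) restrict either the stepsizes or the curvature. Asi and Duchi [3] treat truncated models when subgradients grow polynomially and stepsizes decay fast enough. Under strong convexity, the proximal method has mean-square bounds for every constant stepsize [12, 13]. Schaipp, Gower, and Taylor [15] quantify how suboptimality bounds for several models degrade as the stepsize grows. For a decreasing Polyak stepsize, Orvieto et al. [11] prove boundedness when every sample is strongly convex, and Bauschke and Tung [5] extend this to a class including coercive samples.

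The closest results concern projections. Aharoni, Duchet, and Wajnryb [1] proved that arbitrary products of projections onto finitely many hyperplanes have bounded orbits. Meshulam [10] proved the same for affine subspaces. Bauschke and Tung [4] recently extended the theorem to relaxed projections onto polyhedra, including in Hilbert space. These theorems already give boundedness for single-row linear regression. Our results allow nonpolyhedral sets and losses whose steps are not projections onto fixed sets, and they come with a converse.

Definition 1 is a locally uniform version of Klee's condition that a convex set have no asymptotes [9]. Eliminating one recession direction at a time is a standard way to prove that minima exist [6, 8], and we use it here to build a Lyapunov function. The potential in Section 5 is in the spirit of the classical arguments for hyperplanes [1]. Our contribution there is the exact exponent.

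**Notation.** Norms are Euclidean unless marked. For a finite convex $\varphi$, the *recession cone* $K(\varphi)$ is the closed cone of directions $d$ for which $t\mapsto\varphi(y+td)$ is nonincreasing for every $y$. We repeatedly use the implication

$$\|y_j\|\to\infty,\quad y_j/\|y_j\|\to d,\quad\sup_j\varphi(y_j)<\infty\quad\Longrightarrow\quad d\in K(\varphi).\tag{3}$$

It follows by applying convexity at $y+t(y_j-y)/\|y_j\|$ and taking limits.

## 2 Methods and losses

Fix a sample loss $f$, a point $x$, and a stepsize $\alpha>0$. We write $h$ for the model and $x^+$ for the update (1).

**Proximal model.** Here $h=f$.

**Truncated model.** Here $h(y)=\max\{\inf f,\ f(x)+\langle g,y-x\rangle\}$ with $g\in\partial f(x)$.

**Truncated bundle models.** Set $y_0=x$. For $j\ge0$, choose $g_j\in\partial f(y_j)$ and define

$$h_j(y)=\max\Big\{\inf f,\ \max_{l\le j}\big[f(y_l)+\langle g_l,y-y_l\rangle\big]\Big\},$$

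and let $y_{j+1}$ be the update (1) from $x$ with model $h_j$. We may stop at any $j$ and use $h=h_j$. The choice $j=0$ is the truncated model.

Our analysis uses only two properties of these updates.

**Definition 2.** For $\kappa\ge1$, a pair $(x,x^+)$ is a *$\kappa$-local step* for $f$ if there is $\Delta\ge\|x^+-x\|/\kappa$ such that:

- **(S.i)** $\|x^+-w\|^2\le\|x-w\|^2-\Delta^2$ for every $w\in\operatorname{argmin}f$;
- **(S.ii)** $x-x^+$ is a nonnegative combination of subgradients of $f$ at finitely many points within distance $\kappa\Delta$ of $x^+$.

**Lemma 2.1.** *For every $\alpha>0$, the three models above produce 2-local steps.*

*Proof.* Normalize $\inf f=0$. Let $Q(y)=2\alpha h(y)+\|y-x\|^2$ and $\Delta^2=\min Q=Q(x^+)$. Since $h\ge0$, we have $\|x^+-x\|\le\Delta$. If $w$ minimizes $f$, then $h(w)=0$, and strong convexity gives

$$\|w-x\|^2=Q(w)\ge\Delta^2+\|w-x^+\|^2.$$

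This is (S.i), and the argument applies to any model satisfying (C.i)–(C.iii).

For the proximal model, $x-x^+\in\alpha\partial f(x^+)$. For a bundle model, $x-x^+\in\alpha\operatorname{conv}\{0,g_0,\dots,g_j\}$. Each $y_l$ with $l\ge1$ solves the subproblem for a nonnegative model below $h$, so $\|y_l-x\|^2\le\min Q=\Delta^2$. Thus $\|y_l-x^+\|\le2\Delta$ for all $l$. ∎

Gradient steps on an $H$-smooth convex loss with $\alpha\le(2-\epsilon)/H$ are also local. Cocoercivity gives (S.i) with $\Delta^2=\frac\epsilon2\|x^+-x\|^2$, so $\kappa=\sqrt{2/\epsilon}$ suffices.

Anchored losses have a simple calculus, which we prove in Appendix A.

**Proposition 1.** *Coercive convex functions are anchored, as is $\max\{q,0\}$ for every convex polynomial $q$. If $\varphi_1$ and $\varphi_2$ are anchored, then so are:*

- *$\varphi_1(A\,\cdot-\,b)$, for any matrix $A$ and vector $b$;*
- *$\theta\circ\varphi_1$, for any nondecreasing convex $\theta:\mathbb R\to\mathbb R$;*
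- *$\varphi_1+\varphi_2$, $\max\{\varphi_1,\varphi_2\}$, and $\operatorname{dist}(\cdot,\operatorname{argmin}\varphi_1)$.*

**Example 1 (Anchored losses).** Every lower-bounded polyhedral function or convex polynomial is anchored. So are the squared, absolute, Huber, and multiclass hinge losses, Poisson losses with positive counts, norms of affine maps, and minibatch averages of any of these.

**Example 2 (Losses that are not anchored).** The logistic loss has no minimizer. The distance to the cone $\{\|(y_1,y_2)\|\le y_3\}$ has minimizers, but none on the line $\{(t,1,t)\}$.

Attainment on every affine subspace is also insufficient. Let $Z\subset\mathbb R^3$ be the epigraph of $y_2^2/y_1$, with $0/0=0$, over the compact set $\{y_2^4\le y_1\le1\}$ (cf. [14, §10]). The function $\operatorname{dist}(\cdot,Z)$ attains its minimum on every $y+L$. This follows from compactness of the base if $L$ contains the vertical direction, and from (3) otherwise. But the vertical line over $(t^4,t)$ meets $Z$ only at heights at least $t^{-2}$.

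## 3 Stability without stepsize conditions

Our main result removes the stepsizes from the stability bound.

**Theorem 1.** *Let Assumption A hold and let $\kappa\ge1$. There is $C<\infty$, depending only on $\varphi_1,\dots,\varphi_m$, $r$, and $\kappa$, with the following property. If each $(x_k,x_{k+1})$ is a $\kappa$-local step for some sample loss, then*

$$\|x_k\|\le\|x_1\|+C\quad\text{for all }k.\tag{4}$$

*In particular, (4) holds for the three models of Section 2, for all stepsizes and all sample sequences.*

We describe consequences and limitations first, and give the proof in Section 3.2.

### 3.1 Consequences and limitations

Because (4) holds on every sample path, the stepsizes may depend on the current sample.

**Corollary 3.1.** *Let Assumption A hold, let the $S_k$ be i.i.d., and use any model of Section 2. Let $\alpha_k>0$ be nonincreasing, with $\alpha_k$ a function of $S_1,\dots,S_k$. Fix $u\in\mathbb R^n$, set $R=\|x_1\|+\|u\|+C$, and let $M<\infty$ bound the sample subgradients on $\{\|x\|\le R\}$. Then for each $k$, with probability at least $1-\delta$, the average $\bar x_k=\frac1k\sum_{j\le k}x_j$ satisfies*

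$$F(\bar x_k)-F(u)\le\frac{R^2}{2k\alpha_k}+\frac{M^2}{2k}\sum_{j\le k}\alpha_j+2MR\sqrt{\frac{2\log(1/\delta)}k}.$$

*Proof.* The one-step inequality of [2, Sec. 3.2] states that, under (C.i)–(C.ii),

$$f(x_j;S_j)-f(u;S_j)\le\frac{\|x_j-u\|^2-\|x_{j+1}-u\|^2}{2\alpha_j}+\frac{\alpha_j}2\|g_j\|^2$$

for some $g_j\in\partial f(x_j;S_j)$. Theorem 1 gives $\|x_j-u\|\le R$ and $\|g_j\|\le M$, so the right sides sum to at most $R^2/(2\alpha_k)+\frac{M^2}2\sum_j\alpha_j$. The left side has conditional mean $F(x_j)-F(u)$ and absolute value at most $MR$. Azuma's and Jensen's inequalities finish the proof. ∎

Neither $R$ nor $M$ depends on the stepsizes, and the losses may grow arbitrarily fast. Moreover, any step $x-\gamma g$ with $0<\gamma\le(f(x)-\inf f)/\|g\|^2$ is a truncated step with $\alpha=\gamma$. Theorem 1 therefore verifies the bounded-iterates hypothesis of [11] on anchored losses, whenever the stepsize is at most this exact Polyak ratio.

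The next two examples show that we cannot simply drop finiteness of $m$ or locality.

**Example 3 (Infinitely many designs).** Take a point on a tangent line to the unit circle, at distance $t$ from the point of tangency. Projecting onto the tangent rotated by $\vartheta$, in the appropriate sense, changes $t$ to $t\cos\vartheta+\sin\vartheta$. The best angle gives $\sqrt{t^2+1}$, so repeated projections escape to infinity.

**Example 4 (Nonlocal models).** In $\mathbb R^2$, consider the two coercive losses $\theta(\|x-u\|)$ with $u=\pm e_1$ and $\theta(t)=\exp(e^t)-e$. For a unit vector $v$, the maximum of the truncated model and $\langle v,\cdot-u\rangle$ satisfies (C.i)–(C.iii), because $\theta(t)\ge t$.

Let $\rho=\|x-u\|$. Choose $v$ so that projection onto $\{\langle v,\cdot-u\rangle\le0\}$ rotates $x-u$ by $\vartheta$ and scales it by $\cos\vartheta$. Since $\theta/\theta'\le e^{-\rho}$ at $\rho$, this projection is the update whenever $\rho\sin^2\vartheta\ge e^{-\rho}$ and $\alpha\ge\rho$.

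Start at $te_1$ with $t$ large, and make a half turn about $-e_1$ in $\lceil t^2\rceil$ equal angles. We arrive at $-(t+2-O(1/t))e_1$. Alternating the two centers gives an unbounded sequence.

### 3.2 Proof of Theorem 1

We construct a Lyapunov function $V(x)=\frac12\|x\|^2-\psi(x)$ with $\psi$ Lipschitz. Far out in a given direction, each loss is either very large or comparable to a loss in one fewer variable. Induction supplies a Lyapunov function near that direction, and we combine finitely many of these by taking a maximum.

The first lemma provides the reduction in dimension.

**Lemma 3.1.** *Let $\varphi$ be anchored, let $0\ne d\in K(\varphi)$, and set $\varphi^d(y)=\inf_t\varphi(y+td)$. Then $\varphi^d\le\varphi$ is anchored and constant along $d$. For every $r$ there is $T$ such that*

$$\varphi(y+td)=\varphi^d(y)\quad\text{whenever }\|y\|\le r,\ t\ge T.$$

*Proof.* Definition 1 with $L=\mathbb Rd$ shows that the infimum is attained at a value of $t$ bounded uniformly over $\|y\|\le r$. Monotonicity in $t$ gives the display. In particular, $\varphi^d$ is finite and convex.

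Given a subspace $L$, take a uniformly bounded minimizer $y+l+td$ of $\varphi$ over $y+L+\mathbb Rd$. Using a linear right inverse of $(l,t)\mapsto l+td$, we may take $l\in L$ uniformly bounded. Then $y+l$ minimizes $\varphi^d$ over $y+L$. ∎

The second lemma selects the directions. Its proof is in Appendix B.

**Lemma 3.2.** *Let $K_1,\dots,K_m$ be closed cones in a nonzero Euclidean space. There are a finite nonempty set $D$ of nonzero vectors and $\eta>0$ such that, for every unit vector $\nu$, every $d\in D$, and every $i$,*

$$\langle d,\nu\rangle\ge\max_{d'\in D}\langle d',\nu\rangle-\eta\quad\text{and}\quad\operatorname{dist}(\nu,K_i)\le\eta\quad\Longrightarrow\quad d\in K_i.$$

The main lemma concerns arbitrary pairs of points. This matters for the induction, since the projection of a local step need not be a local step.

**Lemma 3.3.** *Let $E$ be a Euclidean space, let $\varphi_1,\dots,\varphi_m$ be anchored on $E\times\mathbb R^p$, and fix $r$ and $\kappa$. Set $\mathcal F=\{\varphi_i(\cdot,b):i\le m,\ \|b\|\le r\}$. There are a Lipschitz function $\psi:E\to\mathbb R$ and $R<\infty$ with the following property. For all $f\in\mathcal F$, all $x,x^+\in E$, and all $\Delta\ge\|x^+-x\|/\kappa$, some $w$ with $\|w\|\le R$ satisfies one of the following alternatives.*

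**(I)** *The point $w$ minimizes $f$, and*
$$\psi(x^+)-\psi(x)\ge\langle w,x^+-x\rangle-\tfrac12\Delta^2.$$

**(II)** *We have $\Delta\le R$, we have $f(w+e)\le f(x^++e)$ for all $\|e\|\le\kappa\Delta$, and*
$$\psi(x^+)-\psi(x)\ge\langle w,x^+-x\rangle-\tfrac12\|x^+-x\|^2.$$

*Proof.* We induct on $\dim E$. If $E=\{0\}$ or $\mathcal F$ is empty, take $\psi=0$.

Otherwise, Definition 1 with $L=E\times\{0\}$ gives $R_*$ such that every $f\in\mathcal F$ has a minimizer of norm at most $R_*$. For any $\Lambda$-Lipschitz $\psi$, this minimizer $w$ satisfies $\psi(x^+)-\psi(x)-\langle w,x^+-x\rangle\ge-(\Lambda+R_*)\kappa\Delta$. Hence

$$\text{(I) holds whenever }\Delta\ge2\kappa(\Lambda+R_*).\tag{5}$$

*Step 1: combining lower-dimensional functions.* Let $K_i=\{d:(d,0)\in K(\varphi_i)\}$, and take $D$ and $\eta$ from Lemma 3.2. For $d\in D$, let $\pi_d$ be the orthogonal projection onto $d^\perp$.

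Consider the functions $\varphi_i^{(d,0)}$ for those $i$ with $d\in K_i$, restricted to $d^\perp\times\mathbb R^p$. They are anchored by Lemma 3.1, so induction gives a function $\psi_d$ on $d^\perp$, which we normalize by $\psi_d(0)=0$. Let $\Lambda_1$ and $R_1$ bound the resulting Lipschitz constants and radii over $d\in D$.

By Lemma 3.1, we may choose $T>2\Lambda_1/\eta$ so large that

$$f(y+Td)=f^d(y)\quad\text{for }f=\varphi_i(\cdot,b)\in\mathcal F,\ \ d\in D\cap K_i,\ \ \|y\|\le(1+\kappa)R_1.\tag{6}$$

Define

$$\psi_0(x)=\max_{d\in D}\big\{T\langle d,x\rangle+\psi_d(\pi_dx)\big\}.$$

Let $\Lambda_0$ be a Lipschitz constant for $\psi_0$, and set $\Delta_0=2\kappa(\Lambda_0+R_*)$.

*Step 2: points far from the origin.* We claim that $\psi_0$ satisfies the conclusion whenever $\|x^+\|\ge\rho$, for a sufficiently large $\rho$. By (5), we may assume $\Delta<\Delta_0$. Write $f=\varphi_i(\cdot,b)$, and let $d$ attain the maximum defining $\psi_0(x)$.

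Suppose first that $d\in K_i$. Apply the inductive conclusion to $f^d$, $\pi_dx$, $\pi_dx^+$, and the same $\Delta$. This gives $w'\in d^\perp$ with $\|w'\|\le R_1$, and we set $w=w'+Td$. By the choice of $d$,

$$\psi_0(x^+)-\psi_0(x)\ge T\langle d,x^+-x\rangle+\psi_d(\pi_dx^+)-\psi_d(\pi_dx).$$

So whichever displayed inequality in (I) or (II) holds for $(\psi_d,w')$ also holds for $(\psi_0,w)$. In alternative (I), equation (6) gives $f(w)=f^d(w')=\inf f$. In alternative (II), we have $\Delta\le R_1$, so for $\|e\|\le\kappa\Delta$ it gives

$$f(w+e)=f^d(w'+\pi_de)\le f^d(\pi_dx^++\pi_de)\le f(x^++e).$$

Suppose next that $d\notin K_i$. Taking $\rho>\kappa\Delta_0$ ensures $x\ne0$, and we put $\nu=x/\|x\|$. Since $|\psi_{d'}(\pi_{d'}x)|\le\Lambda_1\|x\|$ for all $d'$, the choice of $d$ gives

$$\langle d,\nu\rangle\ge\max_{d'\in D}\langle d',\nu\rangle-2\Lambda_1/T.$$

Lemma 3.2 therefore implies $\operatorname{dist}(\nu,K_i)>\eta$. As $\|x\|\to\infty$ subject to this constraint, (3) shows that $\varphi_i(x+e',b)\to\infty$, uniformly over $\|e'\|\le2\kappa\Delta_0$ and $\|b\|\le r$. Thus, for $\rho$ large enough and all $\|e\|\le\kappa\Delta$,

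$$f(x^++e)\ge\sup\{\tilde f(y):\tilde f\in\mathcal F,\ \|y\|\le\Lambda_0+\kappa\Delta_0\}.$$

Alternative (II) now holds with $w=-\Lambda_0(x^+-x)/\|x^+-x\|$, or with $w=0$ if $x^+=x$.

*Step 3: points near the origin.* Let $V_0=\frac12\|\cdot\|^2-\psi_0$ and $B=\max_{\|x\|\le\rho}V_0(x)$. Define $\psi$ by

$$V(x):=\tfrac12\|x\|^2-\psi(x)=\max\{V_0(x),B\}.$$

Then $\psi\le\psi_0$, with equality outside the compact set $\{V_0\le B\}$. As $\psi$ is locally Lipschitz, it is $\Lambda$-Lipschitz for some $\Lambda$.

If $V_0(x^+)>B$, then $\|x^+\|>\rho$ and $\psi(x^+)-\psi(x)\ge\psi_0(x^+)-\psi_0(x)$, so Step 2 applies.

If $V_0(x^+)\le B$, then $V(x^+)\le V(x)$. This is exactly the displayed inequality in (II) with $w=x^+$, and the comparison of values of $f$ is trivial for this $w$. Hence (II) holds if $\Delta\le2\kappa(\Lambda+R_*)$, and otherwise (5) gives (I).

In every case, the bounds on $\|w\|$, and on $\Delta$ in (II), are independent of $f$, $x$, and $x^+$. We take $R$ to be the largest of them. ∎

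We can now prove the theorem. Take $\psi$ from Lemma 3.3 with $E=\mathbb R^n$, set $V=\frac12\|\cdot\|^2-\psi$, and consider a $\kappa$-local step. In alternative (I), property (S.i) gives

$$2\big(V(x^+)-V(x)\big)\le\|x^+-w\|^2-\|x-w\|^2+\Delta^2\le0.$$

In alternative (II), we obtain

$$V(x^+)-V(x)\le\langle x-x^+,w-x^+\rangle.$$

Let $g\in\partial f(y)$ be one of the subgradients in (S.ii). Taking $e=y-x^+$ gives $f(y+w-x^+)\le f(y)$, so $\langle g,w-x^+\rangle\le0$. The right side of the last display is therefore nonpositive.

Thus $V(x_k)\le V(x_1)$ for all $k$, and

$$\|x_k\|^2-\|x_1\|^2\le2\big(\psi(x_k)-\psi(x_1)\big)\le2\Lambda\big(\|x_k\|+\|x_1\|\big).$$

This proves (4) with $C=2\Lambda$. ∎

## 4 Necessity of anchored losses

Fix a loss $\varphi:\mathbb R^p\to\mathbb R$. A *dataset* is a finite list of pairs $(A_i,b_i)\in\mathbb R^{p\times n}\times\mathbb R^p$, for any $n$. It defines sample losses $f(x;i)=\varphi(A_ix-b_i)$, whose average is $F$.

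**Theorem 2.** *For a convex $\varphi$ that is bounded below, the following are equivalent.*

*(a) The loss $\varphi$ is anchored.*

*(b) For every dataset there is $C$ such that the three models of Section 2 satisfy (4), for all stepsizes and sample sequences.*

*(c) For every dataset with coercive $F$ and every deterministic positive sequence $\alpha_k\to0$, the stochastic proximal point iterates, with $x_1=0$ and i.i.d. uniform sampling, are bounded with positive probability.*

So once square-summability is relaxed to $\alpha_k\to0$, the losses that remain stable on all datasets are exactly those that are stable against an adversary.

The same arguments settle the scope of Meshulam's theorem for relaxed projections in $\mathbb R^n$. Call a nonempty closed convex set *anchored* if its distance function is anchored. With $\Pi_Z$ denoting projection onto $Z$, consider

$$x_{k+1}=x_k+\omega_k\big(\Pi_{Z_{i_k}}x_k-x_k\big).\tag{7}$$

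**Corollary 4.1.** *If $Z_1,\dots,Z_m$ are anchored and $\epsilon\in(0,1]$, there is $C$ such that every sequence (7) with $\omega_k\in[0,2-\epsilon]$ satisfies (4). If $Z$ is not anchored, then $Z$ and finitely many hyperplanes admit an unbounded sequence (7) with $\omega_k\in[0,1]$.*

By Proposition 1, the anchored sets include every nonempty set defined by finitely many convex polynomial inequalities. Polyhedra, treated in [4], are the case of degree one.

### 4.1 Proofs of Theorem 2 and Corollary 4.1

Theorem 1 and Proposition 1 give (a)⇒(b), and (b)⇒(c) is immediate. Suppose now that Definition 1 fails for a pair $(L,r)$.

*The dataset.* Since $\varphi$ is nonconstant, it has a restriction $\theta(t)=\varphi(y_0+tv)$ whose subgradients on $[0,\infty)$ are at least some $c>0$. Take $n=p$ and an orthonormal basis $a_1,\dots,a_p$ consisting of bases of $L$ and $L^\perp$. We use the $m=2p+1$ losses

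$$\varphi(x),\qquad\theta(r+\langle a_j,x\rangle),\qquad\theta(r-\langle a_j,x\rangle),\qquad j=1,\dots,p.$$

Each has the required form. Their average is coercive, because all are bounded below and $\theta(t)\to\infty$ as $t\to\infty$.

The last $2p$ losses let us steer individual coordinates. If $\langle a_j,x\rangle=t>\tau\ge-r$, a proximal step on $\theta(r+\langle a_j,\cdot\rangle)$ with stepsize $(t-\tau)/\theta'(r+\tau)$ moves this coordinate to $\tau$ and fixes the others. Here $\theta'$ is any subgradient. The other sign moves a coordinate up to any $\tau\le r$. By subdividing these moves, we can set any coordinate to any value in $[-r,r]$ using arbitrarily small stepsizes. In particular, for $\|y\|\le r$, we can carry out the projection $\Pi$ onto $y+L$ exactly.

*Reachable points are unbounded.* Fix $\epsilon>0$. Suppose that all points reachable from $0$ by proximal steps with stepsizes at most $\epsilon$ have norm at most $R$. For $\|y\|\le r$ and $\alpha\le\epsilon$, these points include

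$$z_0=\Pi0,\qquad z_{j+1}=\Pi\operatorname{prox}_{\alpha\varphi}(z_j).$$

This is gradient descent with stepsize $\alpha$ on the restriction to $y+L$ of the Moreau envelope $\varphi_\alpha$, which is convex and $1/\alpha$-smooth. The descent inequality shows that the gradients of the restriction tend to zero. A cluster point $z^\alpha$ thus minimizes $\varphi_\alpha$ over $y+L$ and has norm at most $R$.

As $\alpha\downarrow0$, the envelopes increase to $\varphi$, uniformly on compact sets by Dini's theorem. A cluster point of the $z^\alpha$ therefore minimizes $\varphi$ over $y+L$ and has norm at most $R$. This holds for every $\|y\|\le r$, contradicting the choice of $(L,r)$.

*Random sampling.* For each integer $N\ge1$, we now have a sequence of $l_N$ samples and stepsizes at most $1/N$ whose composite proximal map $G_N$ satisfies $\|G_N(0)\|\ge2N$. Proximal maps are nonexpansive, so

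$$\max\{\|x\|,\|G_N(x)\|\}\ge N\quad\text{for every }x.\tag{8}$$

Build the stepsize sequence in stages, where stage $N$ repeats this block of stepsizes $Nm^{l_N}$ times. The probability that no repetition draws the matching samples is at most $e^{-N}$. By (8) and the Borel–Cantelli lemma, $\sup_k\|x_k\|=\infty$ with probability 1. Hence (c) fails. ∎

For the corollary, (7) is a gradient step on the 1-smooth loss $\frac12\operatorname{dist}(\cdot,Z_{i_k})^2$. This loss is anchored by Proposition 1, so Theorem 1 gives the first claim.

For the second, repeat the argument above with $\varphi=\operatorname{dist}(\cdot,Z)$, whose proximal steps have the form (7) with $\omega\in[0,1]$. Steer the coordinates by relaxed projections onto the hyperplanes $\langle a_j,x\rangle=\pm r$. With their relaxation parameters held fixed, the resulting maps $G_N$ are nonexpansive and satisfy (8). Applying $G_1,G_2,\dots$ in turn gives an unbounded sequence. ∎

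## 5 Sharp bounds for linear systems

The constant in Theorem 1 comes from compactness and is not explicit. For linear regression we can determine its order.

Let $A\in\mathbb R^{m\times n}$ have unit rows $a_i$, and let $f(x;i)=\ell(\langle a_i,x\rangle-b_i)$, where $\ell$ is convex with unique minimizer $0$. A model satisfying (C.i)–(C.iii) is bounded above, and hence constant, on each hyperplane orthogonal to $a_i$. The first part of the proof of Lemma 2.1 shows that its update cannot overshoot. So every such model gives a relaxed Kaczmarz step

$$x^+=x-\omega(\langle a_i,x\rangle-b_i)a_i,\qquad\omega\in[0,1].\tag{9}$$

Define the condition number

$$\chi=\max\{1/\sigma_{\min}(A_J):\text{the rows indexed by }J\text{ are linearly independent}\}\ge1.$$

**Theorem 3.** *(a) Every sequence of steps (9) satisfies, for all $u\in\mathbb R^n$ and all $k$,*

$$\|x_k-u\|^2\le\|x_1-u\|^2+4(2\chi)^{2n-2}\|Au-b\|_\infty^2.$$

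*(b) For each $n\ge2$, there are $\gamma_n>0$ and systems of rank $n$, with $b=(1,0,\dots,0)$ and arbitrarily large $\chi$, for which the following holds. For every sufficiently large constant stepsize, the stochastic proximal point method with squared loss and uniform sampling satisfies*

$$\limsup_k\|x_k\|\ge\gamma_n\chi^{n-1}\quad\text{with probability }1.$$

Part (a) is a stepsize-free counterpart of (2). Part (b), proved in Appendix C, shows that its exponent is exact.

One might expect arbitrary stepsizes to do no worse than reweight the data. Every least-squares solution with positive weights lies in the convex hull of the basic solutions $A_J^{-1}b_J$ [7], so in part (b) all of them have norm at most $\chi$. For $n\ge3$, a single wrong response therefore sends the iterates arbitrarily farther than any reweighting can.

*Proof of part (a).* Translate so that $u=0$, and fix $\epsilon>\|b\|_\infty$. Set $r_0=0$ and $r_j=2\epsilon(2\chi)^{j-1}$ for $j\ge1$. Let $L$ range over the intersections of the subspaces $a_i^\perp$, including $\mathbb R^n$, and define

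$$V(x)=\max_L\big\{\|\Pi_Lx\|^2+r_{\operatorname{codim}L}^2\big\}.$$

Since $\|x\|^2\le V(x)\le\|x\|^2+r_n^2$, it suffices to show that a step (9) does not increase $V$.

Let $L$, of codimension $j$, attain the maximum at $x^+$. If $L\subset a_i^\perp$, then $\Pi_Lx^+=\Pi_Lx$ and we are done. Otherwise, comparing $L$ with $\mathbb R^n$ and with $L\cap a_i^\perp$ gives

$$\|x^+-\Pi_Lx^+\|\le r_j,\qquad\langle a_i,\Pi_Lx^+\rangle^2\ge\|\Pi_La_i\|^2(r_{j+1}^2-r_j^2).$$

The norm $\|\Pi_La_i\|$ is the distance from $a_i$ to a span of rows not containing it. It is thus at least $1/\chi$, and it equals $1$ when $j=0$. Hence $|\langle a_i,\Pi_Lx^+\rangle|$ is at least $2\epsilon$ if $j=0$, and at least $\sqrt3\,r_j$ if $j\ge1$. In both cases it exceeds $r_j+\epsilon$.

It follows that the residual $\langle a_i,x^+\rangle-b_i=(1-\omega)(\langle a_i,x\rangle-b_i)$ is nonzero and has the sign of $\langle a_i,\Pi_Lx^+\rangle$. Therefore $\langle x-x^+,\Pi_Lx^+\rangle\ge0$. This gives $\|\Pi_Lx^+\|\le\|\Pi_Lx\|$, and so $V(x^+)\le V(x)$. ∎

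## A Proof of Proposition 1

Minimizers of $\varphi_1$ over any set also minimize $\theta\circ\varphi_1$ there. For affine composition, take a bounded minimizer $Ay-b+v$ of $\varphi_1$ over $Ay-b+AL$. The least-norm $l\in L$ with $Al=v$ then gives a bounded minimizer $y+l$.

For the remaining claims, write $\varphi$ for the function in question. Fix $L$ and $r$, let $\mathbb B_r$ be the closed ball of radius $r$ about the origin, and put

$$Y=\Big\{y\in\mathbb B_r+L:\varphi(y)\le\max_{\mathbb B_r}\varphi\Big\}.$$

If $Y$ is bounded, Definition 1 holds for $(L,r)$ by compactness. This covers coercive functions and the case $L=\{0\}$. If $Y$ is unbounded, (3) gives a unit vector $d\in L$ that is a recession direction of every finite convex function bounded above on $Y$. We then write $L=L'\oplus\mathbb Rd$ and induct on $\dim L$.

**Polynomials.** Let $\varphi=\max\{q,0\}$. The polynomial $t\mapsto q(y+td)$ is convex and nonincreasing, hence affine. Its slope does not depend on $y$ [14, Thm. 8.5]. If the slope is negative, a single $T$ gives $\varphi(y+Td)=0$ for all $y\in\mathbb B_r$. If it is zero, minimizing over $y+L$ reduces to minimizing over $y+L'$.

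**Sums, maxima, and distances.** We run the induction for all anchored pairs $\varphi_1,\varphi_2$ at once.

For a sum or maximum, both functions are bounded below, hence bounded above on $Y$. So $d$ is a recession direction of both. For the distance, $d\in K(\varphi)$, so the ray in direction $d$ from a minimizer of $\varphi_1$ consists of minimizers. Then (3) gives $d\in K(\varphi_1)$.

Let $\bar\varphi$ result from applying the same operation to the reduced functions $\varphi_i^d$. Then $\bar\varphi\le\varphi$, and $\bar\varphi$ is constant along $d$. Moreover, on any bounded set of points $y$, a sufficiently large $T$ gives

$$\varphi(y+Td)=\bar\varphi(y).$$

For sums and maxima, this is Lemma 3.1. For the distance, apply that lemma to the point of $\operatorname{argmin}\varphi_1^d$ nearest $y$.

By induction, $\bar\varphi$ has a uniformly bounded minimizer $y'$ over $y+L'$, and hence over $y+L$. The point $y'+Td$ then minimizes $\varphi$ over $y+L$. ∎

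## B Proof of Lemma 3.2

By compactness of the sphere, it suffices to find $D$ such that, for each unit $\nu\in K_i$, no $d\in D\setminus K_i$ maximizes $\langle\cdot,\nu\rangle$ over $D$.

For $J\subset\{1,\dots,m\}$, let $\Sigma_J$ be the set of unit vectors in $\bigcap_{i\in J}K_i$, with $\Sigma_\emptyset$ the whole sphere. Set $\epsilon_m=1$. For $j=m-1,\dots,0$, choose $\epsilon_j\in(0,\epsilon_{j+1}/4]$ so that, whenever $|J|=j$, $i\notin J$, $\nu\in\Sigma_{\{i\}}$, and $u\in\Sigma_J$,

$$(1+\epsilon_j)\langle u,\nu\rangle\ge1\quad\Longrightarrow\quad(1+\epsilon_{j+1})\langle u',\nu\rangle\ge1+\tfrac12\epsilon_{j+1}\ \text{ for some }u'\in\Sigma_{J\cup\{i\}}.$$

Such a choice exists. Otherwise, along a subsequence of counterexamples with $\epsilon_j\to0$ and with $J$ and $i$ fixed, $u$ and $\nu$ would converge to a common point of $\Sigma_{J\cup\{i\}}$. That point would eventually serve as $u'$.

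Let $D_J$ be a finite $\epsilon_0/2$-net contained in $(1+\epsilon_{|J|})\Sigma_J$, and let $D=\bigcup_JD_J$. Take a unit $\nu\in K_i$ and $d\in D_J\setminus K_i$, so that $i\notin J$, and put $j=|J|$.

If $\langle d,\nu\rangle<1$, a point of $D_\emptyset$ near $(1+\epsilon_0)\nu$ has a larger inner product with $\nu$. Otherwise, some point of $D_{J\cup\{i\}}$ has inner product at least

$$1+\tfrac12\epsilon_{j+1}-\tfrac12\epsilon_0>1+\epsilon_j\ge\langle d,\nu\rangle.$$

In neither case is $d$ a maximizer. ∎

## C Proof of Theorem 3(b)

Call a point *accessible* for a linear system if, from every starting point, finite products of projections onto its hyperplanes come arbitrarily close to it.

Write points of $\mathbb R^n$ as $(v,y)\in\mathbb R\times\mathbb R^{n-1}$. For small $\delta>0$, we construct equations

$$v+\delta\langle c_i(\delta),y\rangle=b_i,\qquad c_1=0,\quad b=(1,0,\dots,0),$$

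with two properties.

1. Each $c_i(\delta)$ has a limit $c_i(0)$. The vectors $(1,c_i(0))$ span $\mathbb R^n$, and any subfamily of the $(1,c_i(\delta))$ that is linearly dependent at $\delta=0$ is dependent for all small $\delta$.
2. Some accessible point $z$ has $\|z\|\ge(2\delta)^{-(n-1)}$.

For $n=1$, use the single equation $v=1$.

**The inductive step.** Given the system in $\mathbb R^n$, append a coordinate $s$ that does not appear in the old equations. Choose $e\in\mathbb R^{n-1}$ with $\|e\|\le1$ such that $g=(1,e)$ satisfies $|\langle g,z\rangle|\ge\|z\|$. Add $n$ homogeneous equations, whose vectors $c_i(\delta)$ are

$$\big(c'_j,\,-1-\delta\langle c'_j,e\rangle\big),\qquad j=1,\dots,n.$$

Here the $c'_j\in\mathbb R^{n-1}$ do not depend on $\delta$. Substitution shows that $(\delta g,1)$ solves each new equation.

We choose the $c'_j$ successively so that the limiting vector $(1,c'_j,-1)$ avoids the span of every set of at most $n$ earlier limiting vectors, old or new. To see that this is possible, note that the candidates form an affine subspace spanning the $n$-dimensional space $U=\{v+s=0\}$. No old limiting vector lies in $U$, and fewer than $n$ new ones have been chosen. Hence none of the finitely many forbidden spans contains all the candidates.

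With this choice, a subfamily that is dependent at $\delta=0$ either has more than $n+1$ members or has a dependent old part. In both cases it stays dependent for small $\delta$. The new vectors and any one old vector span $\mathbb R^{n+1}$, so property 1 holds. For small $\delta$, the new equations define exactly the line $\mathbb R(\delta g,1)$.

From a point with last coordinate $s$, projections onto the old hyperplanes approach $(z,s)$. Cyclic projections onto the new hyperplanes converge to the orthogonal projection onto their intersection, by Kaczmarz's theorem for consistent systems. From $(z,s)$ they therefore approach $s'(\delta g,1)$, where

$$s'=\frac{s+\delta\langle g,z\rangle}{1+\delta^2\|g\|^2}.$$

Projections are continuous, so we may concatenate these approximations. The map $s\mapsto s'$ is a contraction with fixed point $s_\infty=\langle g,z\rangle/(\delta\|g\|^2)$. Thus $s_\infty(\delta g,1)$ is accessible. Its norm is at least $\|z\|/(2\delta)$, which gives property 2.

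**Conclusion.** The rows of the system are $(1,c_i(\delta))\operatorname{diag}(1,\delta I)$. By property 1, every independent subfamily of the vectors $(1,c_i(\delta))$ has least singular value bounded away from zero as $\delta\to0$. After normalizing the rows, which leaves $b$ unchanged, we obtain $\chi\le C_n/\delta$ for a constant $C_n$. Also $\chi\to\infty$ as $\delta\to0$, because the rank is $n\ge2$ and all rows converge to the first.

For the squared loss, the proximal step is (9) with $\omega=\alpha/(1+\alpha)$, which tends to $1$ as $\alpha\to\infty$. So for all large $\alpha$, some finite sequence of samples has a composite map $G$ with $\|G(0)\|\ge\frac23\|z\|$. Nonexpansiveness gives $\max\{\|x\|,\|G(x)\|\}\ge\frac13\|z\|$ for every $x$. With probability 1 this sequence of samples occurs infinitely often, so

$$\limsup_k\|x_k\|\ge\frac13(2\delta)^{-(n-1)}\ge\frac13\Big(\frac{\chi}{2C_n}\Big)^{n-1}.\qquad∎$$
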